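# A Universal Encoding for Submodular Extensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular variational inference encodes each labeling as a set and then extends the energy submodularly to all sets. The encoding has so far been chosen by hand, one model at a time. We ask which encoding is best. We prove that a single encoding, with two elements per label, is optimal for every energy function, and that every encoding with this property contains it. Using it, we (i) construct an extension for label costs with worst-case ratio 2, which is optimal, whereas the usual encoding forces a logarithmic ratio; (ii) improve on the linear programming (LP) based extension of the Potts model for a family of dense CRFs; and (iii) show that the best bound for a given Potts instance is NP-hard to compute. We also determine, for every metric, the exact loss incurred when the extension of an edge must be fixed in advance.

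## 1 Introduction

Djolonga and Krause (2014) bounded the log-partition function of a submodular energy by minimising over its modular lower bounds. Zhang et al. (2015) carried the method over to multi-label conditional random fields (CRFs) using the 1-of-$L$ encoding. Pansari et al. (2018) then asked which submodular extension of the energy should be used. They derived extensions from LP relaxations, with the 1-of-$L$ encoding for the Potts model and a tree encoding for its hierarchical version. They argued for the worst-case optimality of these extensions from the hardness of improving on the LPs.

This leaves an earlier choice unexamined. The extensions available depend on the encoding, and an encoding may use any of the $2^L$ subsets of labels. Does each model need its own encoding? Do the bounds keep improving as the ground set grows?

We show that the answer to both questions is no. It suffices to record, for each label $i$, the two statements "the label is $i$" and "the label is not $i$". None of these $2L$ elements can be dispensed with. The apparent redundancy has three consequences. First, it permits a product of square roots that is a worst-case optimal extension for label costs, and more generally for monotone submodular costs. Its ratio is 2, although no constant ratio is achievable for MAP estimation unless P = NP. Hardness of approximation therefore does not limit the quality of submodular extensions. Second, the Potts extension of Pansari et al. can be strictly improved once the encoding is free. Third, finding the best extension for a given Potts instance is NP-hard, which limits the instance-wise optimisation that they proposed as future work. To complement these results, we show that the best extension of a metric fixed in advance loses exactly the $L_1$ distortion of the earthmover distance.

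Pairing variables with their complements is the idea behind roof duality (Hammer et al., 1984), which Windheuser et al. (2012) extended to ordered labels. The $2L$-element encoding itself is not new: Iwamasa (2018, Section 4.2), crediting Ishii, discusses it as one way to represent $k$-submodular functions. Our contribution is its optimality and the extensions built on it. The closest earlier optimality result is due to Kolmogorov (2010, Theorem 11), who proved that no submodular relaxation of a binary pairwise energy improves on the LP bound. For multi-label Potts energies, the submodular relaxations of Osokin and Vetrov (2015) and Pansari et al. (2018) attain the LP bound. We exceed it, so Kolmogorov's theorem does not extend to many labels.

## 2 Preliminaries

**Submodular Functions.** A function $F:2^V\to\mathbb R$ is submodular if $F(A\cup A')+F(A\cap A')\le F(A)+F(A')$. On a lattice, join and meet replace union and intersection. The function is *monotone* if it is non-decreasing. When $F(\emptyset)=0$, its extended polymatroid is
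$$EP(F)=\{s\in\mathbb R^V: s(A)\le F(A)\text{ for all }A\subseteq V\},$$
where $s(A)=\sum_{v\in A}s_v$. Its Lovász extension at $w\ge0$ is the convex function
$$f(w)=\int_0^\infty F(\{v:w_v>t\})\,dt=\max_{s\in EP(F)}\langle w,s\rangle. \tag{1}$$
We use the following standard facts (Topkis, 1978; Lovász, 1983).

**Property 1.** *Let $F$ be submodular, and let $A^{(t)}$ consist of the elements lying in at least $t$ of the sets $A^1,\dots,A^n$. Then $\sum_{t=1}^nF(A^t)\ge\sum_{t=1}^nF(A^{(t)})$.*

**Property 2.** *Minimising a submodular function on a product of finite lattices over some of its arguments preserves submodularity. A concave non-decreasing function of a monotone submodular set function is monotone submodular.*

**Energy Functions.** There are $N$ variables and $L\ge2$ labels. An energy is any function $E:[L]^N\to\mathbb R$. Its minimum is $E^*$ and its partition function is $\mathcal Z=\sum_xe^{-E(x)}$. Let $\Delta$ be the product of $N$ probability simplices, and let $H(y)=-\sum_{a,i}y_{ai}\log y_{ai}$. A function is *separable* if it has the form $\sigma(x)=\sum_a\sigma_a(x_a)$. In that case we write $\sigma(y)=\sum_{a,i}\sigma_a(i)y_{ai}$.

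**Set Systems.** Our examples come from sets $T_1,\dots,T_L$ that cover $[N]$, where $T_i$ lists the variables for which label $i$ is allowed. Let $\tau$ be the least number of these sets needed to cover $[N]$, and let $\nu(x)=|\{a:a\notin T_{x_a}\}|$. The system is *regular* if every set has the same size $r$ and every variable lies in the same number $k\ge2$ of sets.

In the *parity system*, a classical set cover example (Vazirani, 2001), both variables and labels are the non-zero vectors of $\mathbb F_2^m$, with $m\ge2$, and $T_i=\{a:\langle a,i\rangle=1\}$. It has $N=L=2^m-1$ and $r=k=2^{m-1}$. A collection of labels gives a cover exactly when it spans $\mathbb F_2^m$, so $\tau=m$.

## 3 Review: Bounds from Submodular Extensions

**Encodings.** An encoding is a finite family $\mathcal S$ of subsets of $[L]$, with repetitions allowed. Its ground set is $[N]\times\mathcal S$, and it represents the labeling $x$ by $A_x=\{(a,S):x_a\in S\}$. This covers every way of encoding the variables one at a time. The singletons give the 1-of-$L$ encoding, for which we identify the ground set with $[N]\times[L]$ and write $A_i=\{a:(a,i)\in A\}$. The leaf sets of subtrees give the tree encoding.

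An *extension* of $E$ is a submodular function $F$ with $F(\emptyset)=0$ and $F(A_x)=E(x)$ for all $x$.

**Upper Bound on the Log-Partition Function.** An extension yields
$$U(F)=\inf_{s\in EP(F)}\log\sum_xe^{-s(A_x)}\ \ge\ \log\mathcal Z.$$
The marginals are estimated from the factorised distribution proportional to $e^{-s(A_x)}$. By the minimax theorem, $U(F)=\max_{y\in\Delta}\{H(y)-f(\bar y)\}$, where $\bar y_{a,S}=\sum_{i\in S}y_{ai}$.

**Zero-Temperature Limit.** The corresponding lower bound on the energy is
$$B(F)=\sup_{s\in EP(F)}\min_xs(A_x)\ \le\ E^*.$$
Since $B(F/T)=B(F)/T$ and
$$-B(F)\le U(F)\le-B(F)+N\log L, \tag{2}$$
we have $T\,U(F/T)\to-B(F)$ as $T\to0$. For non-negative energies, we measure a family of extensions by its *worst-case ratio*, the supremum of $E^*/B(F)$.

## 4 The Optimal Encoding

Let $U_{\rm opt}(E)$ be the infimum of $U(F)$ over all encodings and all extensions of $E$. Let $B_{\rm opt}(E)$ be the corresponding supremum of $B(F)$. An encoding is *universal* if, for every $N$ and $E$, the infimum over its own extensions already equals $U_{\rm opt}(E)$.

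**Set Encoding.** The *doubled encoding* has the elements
$$p_{ai}=(a,\{i\}),\qquad q_{ai}=(a,[L]\setminus\{i\}).$$
A subset $A$ of its ground set gives two readings of a labeling:
$$P_A=\{(a,i):p_{ai}\in A\},\qquad R_A=\{(a,i):q_{ai}\notin A\}.$$
They agree on valid labelings. As $A$ grows, however, $P_A$ grows and $R_A$ shrinks.

**Proposition 1.** *An encoding is universal if and only if it contains $\{i\}$ and $[L]\setminus\{i\}$ for every label $i$. Moreover, any lower bound $x\mapsto s(A_x)$ obtained from an extension in any encoding is also obtained from an extension in the doubled encoding.* (Proof in appendix)

Thus the doubled encoding reproduces the estimated marginals of any other encoding, as well as its bounds. The proof shows more: replacing sets by the elements of an arbitrary finite lattice gains nothing either.

**The Square-Root Extension.** The opposite behaviour of $P_A$ and $R_A$ allows us to multiply submodular functions. Call $E$ *monotone* if it has a monotone extension $h$ in the 1-of-$L$ encoding. For $\kappa>0$, define
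$$\gamma(t)=\begin{cases}t/\sqrt{2\kappa},&0\le t\le\kappa,\\ \sqrt{t-\kappa/2},&t\ge\kappa.\end{cases}$$

**Proposition 2.** *If $E$ is monotone and $0<\kappa\le E^*$, then*
$$F_\kappa(A)=\frac{\kappa}{2N}|P_A|+\gamma\big(h(P_A)\big)\,\gamma\big(h(R_A)\big) \tag{3}$$
*is an extension of $E$, and $B(F_\kappa)\ge\kappa/2$.* (Proof in appendix)

Evaluating (3) takes two evaluations of $h$. The computational difficulty lies entirely in knowing that the number $\kappa$ is at most $E^*$.

## 5 Label Costs

Label costs charge a non-negative amount for each label used in an image or region (Delong et al., 2012). Together with non-negative unary potentials, they give a monotone energy. The LP-based extension is the coverage function $h$ itself, whose Lovász extension is the objective of the facility location LP.

**Proposition 3.**

1. *Every monotone energy satisfies $B_{\rm opt}\ge E^*/2$.*
2. *For each $L\ge3$, some label-cost energy has $E^*=L-1$ and $B_{\rm opt}\le L/2$.*
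3. *For $N=L=2^m-1$ with $m\ge2$, some label-cost energy has $E^*=m$ and $B(F)<2$ for every 1-of-$L$ extension $F$.*

(Proof in appendix)

The best worst-case ratio over all encodings and extensions is therefore exactly 2, and (3) with $\kappa=E^*$ attains it. Every 1-of-$L$ family, including the LP-based one, has ratio $\Omega(\log N)$.

**Marginal Estimation at Finite Temperature.** A constant-factor guarantee also holds without the additive term in (2). The natural benchmark is the best bound available from any factorised approximation of this kind:
$$U_{\rm fac}(E)=\inf\Big\{\log\sum_xe^{-\sigma(x)}:\ \sigma\text{ separable},\ \sigma\le E\Big\}.$$
Below, $h$ also denotes the energy $x\mapsto h(A_x)$.

**Proposition 4.** *Let $h(A)=\sum_ih_i(A_i)$, where each $h_i$ is monotone submodular and $h_i(\emptyset)=0$. Let $\rho=2+2\log2<3.39$. For arbitrary unary potentials $\phi$,*
$$U_{\rm fac}(\phi+h)\le U_{\rm opt}(\phi+h)\le U_{\rm fac}(\phi+h/\rho).$$
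(Proof in appendix)

So requiring a submodular extension costs no more than weakening the interactions by a constant factor. Scaling the third example of Proposition 3 shows that no constant has this property in the 1-of-$L$ encoding.

## 6 Potts Model

Potts energies are not monotone in general, but a dense Potts energy contains a monotone part to which (3) applies. For a regular set system with $N\ge2$, consider the dense CRF
$$E(x)=\sum_{a<b}[x_a\ne x_b]+N\nu(x), \tag{4}$$
and put $\theta=N(N-r)/2$. The extension of Zhang et al. (2015) and Pansari et al. (2018) is
$$F_{\rm Potts}(A)=\sum_i\Big(\tfrac12|A_i|(N-|A_i|)+N|A_i\setminus T_i|\Big).$$
Its bound $B(F_{\rm Potts})$ is the value of the LP of Kleinberg and Tardos (2002). For Potts energies this equals the value of the standard LP with edge marginals.

**Proposition 5.** *For the energy (4), $B(F_{\rm Potts})=\theta$, and no 1-of-$L$ extension gives a larger value. In contrast,*
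$$B_{\rm opt}\ge\theta+\frac\tau4-\frac N{2r}. \tag{5}$$
*For the parity system, $B_{\rm opt}\ge(1+\frac1{96}-o(1))\,\theta$ as $m\to\infty$, and every 1-of-$L$ extension satisfies $U(F)\ge U_{\rm opt}+\Omega(N^2)$.* (Proof in appendix)

Inequality (5) already improves on the LP for the parity system with 15 variables. Consider the family that uses our extension where it is tighter and $F_{\rm Potts}$ elsewhere. It is never worse than $F_{\rm Potts}$ and is sometimes strictly better. The optimality claimed by Pansari et al., that no other family dominates $F_{\rm Potts}$, thus does not survive a change of encoding.

**Optimising for a Given Instance.** The improvement in (5) depends on the cover number, and this makes it hard to detect.

**Proposition 6.** *For energies of the form (4), it is NP-hard to distinguish $B_{\rm opt}=B(F_{\rm Potts})$ from $B_{\rm opt}\ge B(F_{\rm Potts})+\frac14$. For dense Potts energies, it is NP-hard to approximate $U_{\rm opt}$ within any additive error polynomial in $N$ and $L$.* (Proof in appendix)

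## 7 Metric Labeling

Let $d$ be a metric on the labels, and let $W(u,v)$ be the earthmover distance between label distributions $u$ and $v$. The standard LP charges $w_{ab}W(y_a,y_b)$ for an edge of weight $w_{ab}$. The doubled encoding always matches this LP, by a reparameterisation that depends on the instance (Remark 1 in appendix). Pansari et al. instead seek one formula that can be used on every edge of every instance. We now determine what this requirement costs.

Let $F$ extend the two-variable energy $d(x_1,x_2)$ in any encoding, and write $f(u,v)$ for $f(\bar y)$ at $y=(u,v)$. Convexity gives $f\le W$. The *loss* of $F$ is the least $D$ such that $f\ge W/D$ everywhere. Let $c_1(W)$ be the infimal distortion of an embedding into $L_1$ of the label distributions under the metric $W$.

**Proposition 7.** *The infimum of the loss, over all encodings and all extensions of $d$, equals $c_1(W)$.* (Proof in appendix)

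For labels on a square planar grid with the $\ell_1$ metric, as in optical flow, Gartland and Ostrovskii (2026, Theorem 1.1) proved that $c_1(W)=\Theta(\log L)$. For these labels, the logarithmic loss of approximation by trees is unavoidable for any fixed extension of an edge.

## 8 Discussion

The choice of encoding has a model-independent answer: the label indicators and their complements are sufficient, and all of them are needed. In this encoding, LP relaxations are not the limit of submodular extensions. Our improvements over the LP are existence results with explicit formulas, and Proposition 6 rules out a general efficient algorithm for the best bound unless P = NP.

We have not determined the best worst-case ratio for the Potts model with non-negative unary potentials. It is at most 2 by Kleinberg and Tardos (2002). The proof of Proposition 3(2), applied to (4) with $L=3$, shows that it is at least $4/3$. We also do not know whether the constant in Proposition 4 can be lowered to 2.

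# Appendix

## A Proofs for the Optimal Encoding

Call a function of $x$ *certifiable* if it equals $G(A_x)$ for some non-negative submodular function $G$ on the doubled ground set. Certifiable functions form a convex cone, which contains:

- the non-negative separable functions;
- every energy with a non-negative 1-of-$L$ extension;
- the indicators $[x_a=i][x_b=j]$, through the cut function $[p_{ai}\in A][q_{bj}\notin A]$.

**Lemma 1.** *If $\sigma$ is separable and $E-\sigma$ is certifiable, then $E$ has a doubled extension $F$ and a vector $s\in EP(F)$ such that $s(A_x)=\sigma(x)$ for all $x$.*

*Proof.* Take a certificate $G$ and lower $G(\emptyset)$ to zero. This preserves submodularity, because $\emptyset$ occurs only on the smaller side of a non-trivial submodular inequality. Set $s(p_{ai})=\sigma_a(i)$, $s(q_{ai})=0$ and $F=G+s$. ∎

**Lemma 2.** *Let $\Lambda$ be a finite lattice, let $\iota:[L]\to\Lambda$, and let $K:\Lambda^N\to[0,\infty)$ be submodular. Then $x\mapsto K(\iota(x_1),\dots,\iota(x_N))$ is certifiable.*

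*Proof.* Put $C=\max K$ and
$$G(A)=\min_{z\in\Lambda^N}\Big\{K(z)+C\sum_{a,i}\Big([p_{ai}\in A][\iota(i)\not\le z_a]+[q_{ai}\notin A][z_a\not\le\iota(i)]\Big)\Big\}.$$
We check that the penalty $[p_{ai}\in A][\iota(i)\not\le z_a]$ satisfies the submodular inequality at any pair $(A,z)$, $(A',z')$.

- If $p_{ai}$ is in neither set, all four values are zero.
- If it is in exactly one, say $A$, the meet has value zero, and the join has value at most that of $(A,z)$.
- If it is in both, the join has value zero whenever one of the original values is zero. The meet has value zero whenever both are.

Reversing all orders gives the same conclusion for the second penalty. By Property 2, $G$ is submodular, and it is clearly non-negative.

At $A=A_x$, the penalties vanish exactly when $\iota(x_a)\le z_a\le\iota(x_a)$ for every $a$. Any other $z$ costs at least $C$. Hence $G(A_x)=K(\iota(x_1),\dots,\iota(x_N))$. ∎

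**Proof of Proposition 1.** *Sufficiency.* Let $F$ extend $E$ in an encoding $\mathcal S$, and let $s\in EP(F)$. The function $\sigma(x)=s(A_x)$ is separable. Apply Lemma 2 with $\Lambda=2^{\mathcal S}$, $\iota(i)=\{S\in\mathcal S:i\in S\}$ and $K=F-s$. It shows that $E-\sigma$ is certifiable, so Lemma 1 realises $\sigma$ in the doubled encoding. An encoding that contains all singletons and their complements can simulate the doubled encoding by ignoring its other elements.

*Necessity.* Suppose that $\mathcal S$ omits $\{i\}$ or $[L]\setminus\{i\}$. Take $N=2$ and $E(x)=\beta[x_1=i][x_2=i]$ with $\beta>0$. This energy is certifiable, so $U_{\rm opt}\le2\log L$.

Let $F$ extend $E$ in $\mathcal S$, let $s\in EP(F)$, and put $g=\log\sum_xe^{-s(A_x)}$. The function $G=F-s$ is non-negative and submodular. Both $G(A\cup A')$ and $G(A\cap A')$ are therefore at most $G(A)+G(A')$. Also, $0\le G(A_x)=-s(A_x)\le g$ for every $x\ne(i,i)$.

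If $\{i\}$ is omitted, every member of $\mathcal S$ containing $i$ contains some $j\ne i$, so
$$A_{(i,i)}=\bigcup_{j\ne i}\big(A_{(i,j)}\cap A_{(j,i)}\big).$$
If $[L]\setminus\{i\}$ is omitted, every member missing $i$ misses some $j\ne i$, so
$$A_{(i,i)}=\bigcap_{j\ne i}\big(A_{(i,j)}\cup A_{(j,i)}\big).$$
In both cases, $G(A_{(i,i)})\le2(L-1)g$. By separability, for any $j\ne i$,
$$s(A_{(i,i)})=s(A_{(i,j)})+s(A_{(j,i)})-s(A_{(j,j)})\le g.$$
Adding the two bounds gives $\beta\le(2L-1)g$. Thus every extension in $\mathcal S$ has $U(F)\ge\beta/(2L-1)$, which exceeds $2\log L$ for large $\beta$. ∎

**Proof of Proposition 2.** The two branches of $\gamma$ have the same value and slope at $\kappa$. Hence $\gamma$ is non-negative, concave and increasing, and $\gamma\circ h$ is monotone submodular by Property 2.

Let $G(A)=\gamma(h(P_A))\gamma(h(R_A))$. It suffices to check that the second difference of $G$ in any two distinct elements is non-positive.

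- For two $p$-elements, the first factor is submodular and the second is a non-negative constant.
- For two $q$-elements, the roles are reversed, since complementing the argument preserves submodularity.
- For one element of each kind, the second difference is a non-negative increment of the first factor times a non-positive increment of the second.

So $G$ is submodular, with $G(\emptyset)=0$. On a valid labeling, both arguments of $\gamma$ equal $E(x)\ge\kappa$, which gives $G(A_x)=E(x)-\kappa/2$. Thus $F_\kappa$ extends $E$. Its modular term lies in $EP(F_\kappa)$ and equals $\kappa/2$ on every labeling. ∎

In particular, and trivially so when $\kappa\le0$,
$$E-\kappa/2\ \text{ is certifiable whenever $E$ is monotone and }\kappa\le E^*. \tag{6}$$

## B Proofs for Label Costs

The next lemma limits the 1-of-$L$ encoding. It is an analogue, for this encoding and at one fractional point, of the theorem of Kolmogorov (2010) cited in the introduction.

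**Lemma 3.** *Let $E(x)=\sum_ih_i(\{a:x_a=i\})$ with $h_i(\emptyset)=0$, and let every variable lie in exactly $k\ge2$ of the sets $T_i$. Then every 1-of-$L$ extension $F$ of $E$ satisfies $B(F)\le\frac1k\sum_ih_i(T_i)$.*

*Proof.* Put $G(A)=F(A)-\sum_ih_i(A_i)$. This function vanishes on $\emptyset$ and on valid labelings. Its marginal value for $(a,i)$ cannot increase when elements with labels other than $i$ are added, because the marginal value of the subtracted sum does not change.

Let $Y=\{(a,i):a\in T_i\}$ and fix $x$ with $A_x\subseteq Y$. For $0\le a\le N$, define
$$X_a=\{(b,x_b):b\le a\},\qquad Y_a=X_a\cup\{(b,l)\in Y:b>a\}.$$
Fix $a\ge1$, write $i=x_a$, and take $j\ne i$ with $a\in T_j$. Form $Z$ from $X_{a-1}$ by giving each $b>a$ one allowed label: $j$ if possible, and otherwise any allowed label except $i$. Such a label exists because $k\ge2$.

Then $X_{a-1}\subseteq Z\subseteq Y_a$. The set $Y_a\setminus Z$ has no element with label $j$, and $Z\setminus X_{a-1}$ has none with label $i$. Adding either $(a,i)$ or $(a,j)$ to $Z$ produces a valid labeling. Therefore
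$$G(Y_a\cup\{(a,j)\})-G(Y_a)\le-G(Z)\le G(X_a)-G(X_{a-1}).$$
The set $Y_{a-1}$ is obtained from $Y_a$ by adding the $k-1$ elements $(a,j)$, whose labels are distinct. Hence
$$G(Y_{a-1})-G(Y_a)\le(k-1)\big(G(X_a)-G(X_{a-1})\big).$$
Summing over $a$ gives $G(Y)\le0$. Finally, $Y$ is a disjoint union of $k$ valid labelings. So every $s\in EP(F)$ satisfies $k\min_{x'}s(A_{x'})\le s(Y)\le F(Y)\le\sum_ih_i(T_i)$. ∎

**Proof of Proposition 3.** Part 1 follows from (6) and Lemma 1.

For the other parts, take a set system and let $E(x)$ be the number of labels used plus $\nu(x)$. A minimum cover gives a labeling of energy $\tau$. Conversely, the labels used by any $x$, together with one further set per violation, give a cover. Hence $E^*=\tau$. For the parity system, Lemma 3 gives $B(F)\le L/k<2$, which proves part 3.

For part 2, the variables are the edges of the complete graph on $[L]$, and $T_i$ is the set of edges at $i$. Here $\tau=L-1$. Let $x$ assign each edge to an endpoint so that all $L$ labels are used, which can be done by following a Hamiltonian cycle. Obtain $x^t$ by moving every edge labeled $t$ to its other endpoint, and obtain $\bar x$ by moving all edges. Then $E(x)=L$ and $E(x^t)=L-1$.

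Take an extension $F$ in any encoding, take $s\in EP(F)$, and put $G=F-s\ge0$. Each variable changes in exactly one $x^t$. So an element of $A_x$ lies in at least $L-1$ of the sets $A_{x^t}$, and any other element lies in at most one. Property 1 gives $\sum_tG(A_{x^t})\ge(L-2)G(A_x)$. Rearranging and using separability,
$$L=\sum_tE(x^t)-(L-2)E(x)\ \ge\ \sum_ts(A_{x^t})-(L-2)s(A_x)=s(A_x)+s(A_{\bar x}).$$
Thus $B(F)\le L/2$. ∎

**Proof of Proposition 4.** The first inequality holds because $s(A_x)$ is always a separable lower bound on the energy.

For the second, let $\sigma\le\phi+h/\rho$ be separable and put $\ell=\rho(\sigma-\phi)$, so that $\ell\le h$. By Lemma 1, it suffices to certify $\rho h-\ell$.

Consider the polyhedron of triples $(s,\psi,\kappa)$ with $s\in EP(h)$, all $\psi_a(i)\ge0$, and $\kappa\le h(x)+\psi(x)$ for every $x$. We claim that it contains a triple such that
$$(2\log2)\,s(y)+\kappa-2\psi(y)\ge\ell(y)\qquad\text{for all }y\in\Delta. \tag{7}$$
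Given the claim, write
$$\rho h-\ell=(2\log2)(h-s)+2\big(h+\psi-\kappa/2\big)+\big((2\log2)s+\kappa-2\psi-\ell\big).$$
The first term has a non-negative 1-of-$L$ extension. The second is certifiable by (6), and the third is separable and non-negative. So the sum is certifiable.

By LP duality, it suffices to satisfy (7) for each fixed $y$ separately. The maximum of $s(y)$ is $f(y)$, where $f$ is the Lovász extension of $h$. Again by LP duality, the maximum of $\kappa-2\psi(y)$ is the least value of $\mathbb E\,h(X')$ over random labelings $X'$ whose marginals $y'$ satisfy $y'\le2y$. Fix an optimal $X'$ and let $\tilde y=2y-y'\in\Delta$.

We now run the rounding of Kleinberg and Tardos (2002) on $\tilde y$ for a limited time. Independently of $X'$, take a unit-intensity Poisson process of points $(i,u,t)\in[L]\times[0,1]\times[0,\log2]$. At time $t$, such a point offers label $i$ to all variables $a$ with $\tilde y_{ai}>u$. Let $X_a$ be the first label offered to $a$, or $X'_a$ if there is none.

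Offers reach each variable at total rate 1, so it receives none with probability $1/2$. The marginals of $X$ are therefore $(\tilde y+y')/2=y$. By monotonicity and subadditivity, $h(X)$ is at most $h(X')$ plus the total cost of the offered sets. By (1), that total has expectation $(\log2)f(\tilde y)$. Since $\tilde y\le2y$, we have $f(\tilde y)\le2f(y)$, and so
$$\ell(y)=\mathbb E\,\ell(X)\le\mathbb E\,h(X)\le(2\log2)f(y)+\mathbb E\,h(X').$$
This proves the claim. ∎

## C Proofs for the Potts Model

**Proof of Proposition 5.** Since $|A_i\setminus T_i|\ge\max(|A_i|-r,0)$, we have $F_{\rm Potts}(A)\ge\frac{N-r}2|A|$. Hence $B(F_{\rm Potts})\ge\theta$. Lemma 3, together with $Lr=Nk$, gives $B(F)\le\theta$ for every 1-of-$L$ extension.

For $0<c\le\min(r,N/2)$, define
$$\eta(t)=\begin{cases}ct-t^2/2,&0\le t\le c,\\c^2/2,&t\ge c,\end{cases}\qquad\chi(t)=\frac{t(r-t)}2-\eta(t)+\frac{c^2t}{2r}.$$
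The function $\eta$ is concave, non-decreasing and $c$-Lipschitz. The function $\chi$ is continuously differentiable, with second derivative $0$ below $c$ and $-1$ above, so it is concave. It vanishes at $0$ and $r$, and is thus non-negative between them. For $r\le t\le N$, it satisfies $\chi(t)\ge-\frac N2(t-r)$. Consequently,
$$h(A)=\sum_i\Big(\eta(|A_i|)+\tfrac N2|A_i\setminus T_i|\Big)$$
is monotone submodular, and
$$K(A)=\sum_i\Big(\chi(|A_i|)+\tfrac N2|A_i\setminus T_i|\Big)$$
is non-negative and submodular.

Let $n_i$ be the number of variables to which $x$ assigns label $i$. The pairwise part of (4) equals $\theta+\sum_in_i(r-n_i)/2$, so
$$E(x)=\theta-\frac{c^2N}{2r}+h(A_x)+K(A_x).$$
Moving a violating variable to an allowed label cannot increase $h$, because $c\le N/2$. Applying (6) to $h$, and then Lemma 1, we obtain
$$B_{\rm opt}\ge\theta-\frac{c^2N}{2r}+\frac12\min_{x:\,\nu(x)=0}\sum_i\eta(n_i). \tag{8}$$
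For $c=1$ the minimum equals $\tau/2$, which proves (5).

In the parity system, any $j\le m$ sets cover at most $2^m-2^{m-j}$ variables. So when $\nu(x)=0$, the vector $(n_i)$ is majorised by $(2^{m-1},\dots,2,1,0,\dots,0)$. Take $m\ge3$ and $c=2^{m-3}$. By Karamata's inequality for the concave function $\eta$,
$$\sum_i\eta(n_i)\ge\sum_{j=0}^{m-1}\eta(2^j)=\frac{3c^2}2+c(c-1)-\frac{c^2-1}6>\frac{7c^2}3-c.$$
Since $N<2r$, inequality (8) gives $B_{\rm opt}\ge\theta+c^2/6-c/2$. As $\theta<16c^2$, the stated ratio follows. Finally, by (2), every 1-of-$L$ extension satisfies
$$U(F)-U_{\rm opt}\ge c^2/6-c/2-N\log N=\Omega(N^2).\qquad∎$$

**Proof of Proposition 6.** We use the hardness of set cover for regular systems, proved by Feige, Lovász and Tetali (2004) from the reduction of Feige (1998). The case we need is this: given a regular set system, it is NP-hard to distinguish $\tau=N/r$ from $\tau>3N/r$.

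In the first case, a minimum cover partitions the variables into classes of size $r$, and the resulting labeling has energy $\theta$. Thus $\theta=B(F_{\rm Potts})\le B_{\rm opt}\le E^*\le\theta$. In the second case, (5) gives $B_{\rm opt}\ge\theta+N/(4r)\ge\theta+1/4$.

Now multiply the energy by $\beta$. By (2), $U_{\rm opt}\ge-\beta\theta$ in the first case, while $U_{\rm opt}\le-\beta\theta-\beta/4+N\log L$ in the second. A polynomially large $\beta$ makes this gap exceed any prescribed polynomial. ∎

## D Proofs for Metric Labeling

**Remark 1.** *For a pairwise energy, let $\mathrm{LP}(y)$ be the objective of the standard LP, minimised over the edge marginals. Then $U_{\rm opt}\le\max_{y\in\Delta}\{H(y)-\mathrm{LP}(y)\}$.*

*Proof.* This is the usual dual reparameterisation. By Kantorovich duality, $\mathrm{LP}(y)=\max_\sigma\sigma(y)$. Here $\sigma$ ranges over the functions obtained from $E$ by replacing each pairwise potential with a separable lower bound on it. By the minimax theorem, the right-hand side of the claim equals $\inf_\sigma\log\sum_xe^{-\sigma(x)}$. Each $E-\sigma$ is a non-negative combination of indicators $[x_a=i][x_b=j]$, so Lemma 1 applies. ∎

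**Proof of Proposition 7.** Write $W(u,v)=\|u-v\|$, where $\|\cdot\|$ is the transportation norm on the vectors $\xi\in\mathbb R^L$ with sum zero. We use the fact that $c_1(W)$ equals the infimal distortion of *linear* embeddings of this normed space into finite-dimensional $\ell_1$ spaces (Naor and Schechtman, 2007, Lemma 3.1; for general metrics, Gartland and Ostrovskii, 2026, equation (1.3)).

*From an extension to an embedding.* Let $F$ have finite loss $D$. Choose a distribution $u$ with $u_i$ proportional to $2^i$, so that the masses $u(S)$ of distinct subsets are distinct. Since $0\le f\le W$, we have $f(u,u)=0$.

For each $S\subseteq[L]$, let $I_S$ and $J_S$ consist of the copies of $(1,S)$ and $(2,S)$ in the ground set. Let $C_S$ consist of all elements $(a,S')$ with $u(S')>u(S)$. By submodularity,
$$\lambda_S=F(C_S\cup I_S)+F(C_S\cup J_S)-F(C_S)-F(C_S\cup I_S\cup J_S)\ge0.$$
Moving from $(u,u)$ to $(u+\xi,u)$ changes the level sets in (1) only at thresholds between $u(S)$ and $u(S)+\xi(S)$. For small $\xi$, these intervals are disjoint. If $\xi(S)>0$, the level set there changes from $C_S$ to $C_S\cup I_S$. If $\xi(S)<0$, it changes from $C_S\cup I_S\cup J_S$ to $C_S\cup J_S$. Therefore
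$$f(u+\xi,u)+f(u-\xi,u)=\sum_S\lambda_S|\xi(S)|.$$
The left-hand side lies between $2\|\xi\|/D$ and $2\|\xi\|$. By homogeneity, the right-hand side satisfies these bounds for all $\xi$. Thus $\xi\mapsto(\lambda_S\xi(S))_S$ is an embedding into $\ell_1$ with distortion at most $D$.

*From an embedding to an extension.* Suppose that $\|\xi\|/D\le\sum_n|\langle\varphi_n,\xi\rangle|\le\|\xi\|$ for all $\xi$. Write each $\varphi_n\in\mathbb R^L$ as a constant plus a non-negative combination of the indicators of its upper level sets. Let $\mu_S$ be the total coefficient of $S$. The triangle inequality gives $\sum_S\mu_S|\xi(S)|\ge\|\xi\|/D$. Since the level sets of each $\varphi_n$ are nested,
$$d'(i,j):=\sum_S\mu_S\,\big|[i\in S]-[j\in S]\big|=\sum_n|\varphi_n(i)-\varphi_n(j)|\le d(i,j).$$
In the encoding by all subsets, define
$$F(A)=\sum_S\mu_S\big[\,|A\cap\{(1,S),(2,S)\}|=1\big]+\sum_{i\ne j}(d-d')(i,j)\,[p_{1i}\in A][q_{2j}\notin A].$$
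This is a non-negative combination of cut functions, and it extends $d$. The first sum has Lovász extension $\sum_S\mu_S|u(S)-v(S)|\ge W(u,v)/D$, and that of the second is non-negative. The loss of $F$ is therefore at most $D$. ∎
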